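\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{{\rm KL}}

\begin{document}

\title{\bf Finite temperature phase transitions of the Euclidean traveling
salesman problem in unbounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study tours through $N$ independent random cities in $\R^d$, weighted by
their Euclidean length at a positive temperature held fixed as $N\to\infty$.
Dean, Lancaster and Majumdar computed the free energy in this limit and asked
whether the model has a phase transition. On a bounded domain it has none. We
prove that for every city distribution with a finite mean the free energy is
infinitely differentiable, and that this cannot be improved to analyticity.
For the density $e^{-|x|}/2$ on the line there is exactly one transition, of
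infinite order, at inverse temperature $1/2$. In every dimension, every closed
set of positive temperatures is the exact set of transition points for the
uniform distribution on some union of balls of finite total volume.
\end{abstract}

\maketitle

The system studied in this Letter consists of $N$ quenched cities
$x_1,\dots,x_N$, drawn independently from a probability distribution $p$ on
$\R^d$. A configuration is a closed tour, specified by a permutation $\sigma$
with $\sigma(0)=\sigma(N)$. Its energy and the partition function at inverse
temperature $\beta>0$ are
\begin{equation}
H(\sigma)=\sum_{i=1}^N|x_{\sigma(i)}-x_{\sigma(i-1)}|,\qquad
Z_N=\frac1{N!}\sum_\sigma e^{-\beta H(\sigma)} .
\end{equation}
This is the Euclidean traveling salesman problem (TSP) at finite temperature,
or equivalently a ring polymer with one monomer on each of $N$ impurities.
Neither $p$ nor $\beta$ is rescaled with $N$. We assume throughout that
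$\int|x|\,p(dx)<\infty$. Without this assumption there is no finite almost
sure limit: $\limsup|x_N|/N=\infty$ by the Borel--Cantelli lemma, and
$H\ge2|x_N-x_1|$ then gives $\liminf N^{-1}\ln Z_N=-\infty$.

Dean, Lancaster and Majumdar \cite{dlm} treated the disorder by introducing a
position dependent chemical potential. Their saddle point calculation gives
$N^{-1}\ln Z_N\to\phi(\beta)$, where
\begin{equation}
\phi(\beta)=2\int p(dx)\ln s(x),\qquad
s(x)=\int\frac{e^{-\beta|x-y|}}{s(y)}\,p(dy),\qquad s>0 .
\label{eqs}
\end{equation}
We refer to $\phi$ as the free energy. The energy per city is $-\phi'$, and a
{\em transition point} is a value $\beta>0$ at which $\phi$ is not real
analytic. Motivated by directed polymers, the authors of \cite{dlm} asked
whether the Euclidean TSP in $d>2$ has a finite temperature transition. In
\cite{dlm2} they also solved a model on an unbounded domain, with Gaussian
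cities and harmonic links, and found no transition there. Fluctuations about
the saddle point were computed in \cite{dl}.

Equation (\ref{eqs}) is also the Schr\"odinger system of entropic optimal
transport, with two equal marginals. The corresponding limit theorem for
random permutations without the single cycle constraint is proved in
\cite{muk}. Conforti and Tamanini \cite{ct} studied the first two temperature
derivatives of the entropic cost. Carlier, Pegon and Tamanini \cite{cpt} proved
that it is analytic for continuous costs and compactly supported marginals,
which excludes a transition of $\phi$ on any bounded domain. We know of no
earlier example in which $\phi$ is singular at a positive temperature. Here we
determine how much of this regularity survives on unbounded domains, by
proving the following four statements.

\medskip\noindent
(i) {\em For every $p$ with a finite mean and every $\beta>0$,
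$N^{-1}\ln Z_N\to\phi(\beta)$ almost surely. The function $\phi$ is infinitely
differentiable, and}
\begin{equation}
|\phi^{(n)}(\beta)|\le C(n,d)\,\beta^{-n}\qquad(n\ge1),
\label{equniv}
\end{equation}
{\em with constants that do not depend on $p$.}

\medskip\noindent
(ii) {\em Let $0<a\le\infty$. If $\int e^{a'|x|}p(dx)<\infty$ for all $a'<a$,
there is no transition point in $0<\beta<a/2$. For finite $a$ the threshold
$a/2$ is the best possible in every dimension.}

\medskip\noindent
(iii) {\em For $d=1$ and $p(dx)=\frac12e^{-|x|}dx$ there is exactly one
transition point, $\beta=1/2$.}

\medskip\noindent
(iv) {\em Let $d\ge1$ and let $S$ be any relatively closed subset of
$(0,\infty)$. There is a union of disjoint balls ${\cal D}\subset\R^d$, of
finite volume, such that the uniform distribution on ${\cal D}$ has a finite
mean and its set of transition points is exactly $S$.}

\medskip
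The set of transition points is closed by definition, so (iv) describes all
the possibilities, including a nowhere analytic free energy. By (i), every
transition is of infinite order. The limit in (i) follows from standard
arguments, which we include for completeness. The new results are the bound
(\ref{equniv}) and statements (ii)--(iv) for unbounded support.

The picture behind the proofs is simple. Suppose that the density of cities at
distance $R$ from the center is about $e^{-aR}$. The salesman can reach such a
city by a separate return trip, at the cost of a Boltzmann factor
$e^{-2\beta R}$. He can also reach it from another remote city, at the cost of
an entropic factor $e^{-aR}$. The preferred strategy changes at $\beta=a/2$,
over a range of $\beta$ of order $1/R$. Rarer and rarer regions thus produce
sharper and sharper crossovers, as in the Griffiths singularities of dilute
magnets \cite{grif}. The work lies in proving that the crossovers do add up to
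a singularity, and that there are no other singularities.

\medskip
We begin with the variational form of Eq.~(\ref{eqs}). A coupling is a
probability measure on $\R^d\times\R^d$ with both marginals equal to $p$, and
$\KL$ denotes relative entropy. We use the following known fact (see
\cite{nw}). If $c\ge0$ is continuous and integrable with respect to
$p\otimes p$, then $\int c\,dP+\KL(P|p\otimes p)$ has a unique minimizer among
couplings, and its density with respect to $p\otimes p$ has the form
$e^{-c(x,y)}/s_1(x)s_2(y)$ with $s_1,s_2$ positive and measurable.

For $c=\beta|x-y|$, symmetry allows us to take $s_1=s_2=s$, and the marginal
constraint is then Eq.~(\ref{eqs}). The right-hand side of that equation
defines $s$ on all of $\R^d$, and the triangle inequality gives
\begin{equation}
|\ln s(x)-\ln s(x')|\le\beta|x-x'| .
\label{eqlip}
\end{equation}
In particular $\ln s$ is integrable. We write
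\begin{equation}
\nu(dy)=\frac{p(dy)}{s(y)},\qquad
K(x,dy)=\frac{e^{-\beta|x-y|}}{s(x)}\,\nu(dy),\qquad
P(dx,dy)=p(dx)K(x,dy).
\end{equation}
Here $K$ is a Markov kernel, reversible with respect to $p$. For any positive
solution $s$ and any coupling $Q$,
\[
-\beta\int|x-y|\,dQ-\KL(Q|p\otimes p)=2\int\ln s\,dp-\KL(Q|P).
\]
It follows that the positive solution of Eq.~(\ref{eqs}) is unique and that
\begin{equation}
\phi(\beta)=\max_Q\Big\{-\beta\int|x-y|\,dQ-\KL(Q|p\otimes p)\Big\},
\label{eqvar}
\end{equation}
the optimal distribution of links being $P$.

Two estimates will be used repeatedly. On a bounded set $A$ we have
$s\ge e^{-\beta\,{\rm diam}A}\nu(A)$, and integration against $\nu$ gives
\begin{equation}
\nu(A)^2\le e^{\beta\,{\rm diam}A}\,p(A).
\label{eqsqrt}
\end{equation}
Secondly, if $W_1$ is the Wasserstein distance, then
\begin{equation}
|\phi_p(\beta)-\phi_{p'}(\beta)|\le2\beta\,W_1(p,p').
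\label{eqw1}
\end{equation}
To see this we follow \cite{en} and move the two ends of a link independently,
using an optimal transport kernel from $p$ to $p'$. The mean length increases
by at most $2W_1$, and the relative entropy does not increase.

\medskip
We now prove (i), starting with the limit. Moving the cities from $x_i$ to
$x_i'$ changes $\ln Z_N$ by at most $2\beta\sum_i|x_i-x_i'|$. There are maps
$x\mapsto x'$ with finite range and arbitrarily small mean displacement. By
Eq.~(\ref{eqw1}) and the strong law of large numbers, it is therefore enough
to treat a distribution with finitely many atoms, labeled $a=1,\dots,M$.

For this we use the classical count of words with given transition numbers
\cite{whittle}. Let $N_a$ be the number of cities at $a$. Each word with $N_a$
letters $a$ corresponds to $\prod_aN_a!$ permutations. Group the words by their
cyclic transition numbers $n_{ab}$, which take at most $(N+1)^{M^2}$ sets of
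values. A word is determined by its first letter and by the ordered list of
successors of each letter. Hence each group contains at most
$M\prod_aN_a!/\prod_{ab}n_{ab}!$ words.

If all $n_{ab}\ge1$, the group contains at least
$\prod_a(N_a-1)!/\prod_{ab}n_{ab}!$ words. Indeed, start at the letter $1$ and
follow any lists which all end with $1$. The walk can stop only at $1$, after
using every transition into $1$, and by then it has exhausted every list. By
Stirling's formula, the contribution of such a group to $Z_N$ is the
exponential of $N$ times the functional in Eq.~(\ref{eqvar}) at $Q=n/N$, up to
a factor $e^{o(N)}$. The same upper bound holds for every group. The maximizer
$P$ has positive entries. It is approximated by taking
$n_{ab}=\lfloor NP_{ab}\rfloor$ for $a,b\ge2$ and completing the first row and
column. This proves the limit.

Next we prove Eq.~(\ref{equniv}), at first for finitely supported $p$. By
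rescaling space we may take $\beta=1$. Divide $\R^d$ into unit cubes $A$. The
inequality $2\nu(A)\nu(A')\le\nu(A)^2+\nu(A')^2$ and Eq.~(\ref{eqsqrt}) give
\begin{equation}
\int e^{|x-y|/2}\,dP\le\sum_{A,A'}e^{-{\rm dist}(A,A')/2}\nu(A)\nu(A')
\le C_d\sum_A\nu(A)^2\le C_d' .
\label{eqlinks}
\end{equation}
Thus all moments of the link length are bounded independently of $p$.

The function $e^{-|x|}$ has a positive Fourier transform, so $0\le K\le I$ on
$L^2(p)$. The operator $(I-K)/2$ therefore has norm at most $1/2$ on $L^2$, and
at most $1$ on $L^\infty$. By the Riesz--Thorin theorem its norm on $L^r$ is at
most $2^{-2/r}$. Writing $I+K=2[I-(I-K)/2]$ we obtain
\begin{equation}
\|(I+K)^{-1}\|_{L^r(p)\to L^r(p)}\le r/2\qquad(2\le r<\infty).
\label{eqres}
\end{equation}

Put $f=\ln s$ and $U(x,y)=-\beta|x-y|-f(x)-f(y)$, so that Eq.~(\ref{eqs}) reads
$\int e^{U(x,y)}p(dy)=1$. Its linearization in $f$ is $-(I+K)$, so $f$ is
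smooth in $\beta$ by the implicit function theorem. Differentiating with
respect to $\beta$ gives
\begin{equation}
(I+K)f^{(1)}=-\int K(\cdot,dy)\,|\cdot-y|,\qquad
(I+K)f^{(n)}=\int K(\cdot,dy)\,{\cal P}_n\big(U^{(1)},\dots,U^{(n-1)}\big)
\quad(n\ge2),
\end{equation}
where the ${\cal P}_n$ are universal polynomials. Integration against
$K(x,dy)$ is a contraction from $L^r(P)$ to $L^r(p)$. By induction on $n$,
Eqs.~(\ref{eqlinks}) and (\ref{eqres}) and H\"older's inequality now bound
$f^{(n)}$ in $L^r(p)$ and $U^{(n)}$ in $L^r(P)$, for every finite $r$, in terms
of $n,r,d$ alone. Since $\phi^{(n)}=2\int f^{(n)}dp$, this proves
Eq.~(\ref{equniv}).

A general $p$ is a $W_1$ limit of finitely supported distributions, so
Eq.~(\ref{eqw1}) and the Arzel\`a--Ascoli theorem complete the proof of (i).
The same argument shows that {\em each derivative $\phi^{(n)}(\beta)$ is a
continuous function of $p$ in the distance $W_1$}.

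\medskip
To exclude transitions we use the implicit function theorem, as in \cite{cpt},
but only after subtracting the unbounded part of the link length. The
criterion is the following, with $x$ ranging over any fixed set of full
measure. {\em The function $\phi$ is analytic at $\beta$ if the kernel $K$ at
that value of $\beta$ has two properties:}

\smallskip\noindent
(a) {\em There are $\kappa>0$ and $g\in L^1(p)$ such that
$\Delta(x,y)=|x-y|-g(x)-g(y)$ satisfies
$\sup_x\int K(x,dy)\,e^{\kappa|\Delta(x,y)|}<\infty$.}

\smallskip\noindent
(b) {\em There is $c>0$ such that, for every $x$, the measures $K(x,\cdot)$ and
$K^2(x,\cdot)$ are bounded below by a common positive measure of mass $c$.}

\smallskip
Indeed, (b) gives $\|K-K^2\|\le2-2c$ on bounded functions. Hence
$(I+K)(2I-K)=2I+K-K^2$ is invertible there, and so is $I+K$. By (a), the map
\[
(t,f)\mapsto e^{f(x)}-\int K(x,dy)\,e^{-t\Delta(x,y)-f(y)}
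\]
is holomorphic for $|t|<\kappa$ and bounded $f$, with values in the bounded
functions. It vanishes at $(0,0)$, where its derivative in $f$ is $I+K$. It
therefore has a zero $f_t$ which is holomorphic in $t$ near $0$ and real for
real $t$. The function $se^{-tg+f_t}$ solves Eq.~(\ref{eqs}) at $\beta+t$, and
so $\phi(\beta+t)=\phi(\beta)+2\int(f_t-tg)\,dp$ is analytic.

Under the hypothesis of (ii), take $\beta<a/2$. Equation~(\ref{eqlip}) gives
$s(x)\ge s(0)e^{-\beta|x|}$. Inserting this in Eq.~(\ref{eqs}) gives
$s(x)\le Ce^{-\beta|x|}$. Consequently
\begin{equation}
C^{-2}\,p(dy)\le K(x,dy)\le s(0)^{-2}e^{2\beta|y|}\,p(dy).
\label{eqhot}
\end{equation}
The lower bound implies (b). For $g(x)=|x|$ we have $|\Delta|\le2|y|$, so the
upper bound implies (a). This proves (ii), apart from its sharpness, which will
follow from the construction for (iv).

\medskip
We turn to (iii), where $p(dx)=\frac12e^{-|x|}dx$. By uniqueness $s$ is even.
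By Eq.~(\ref{eqsqrt}) the measure $\nu$ is finite, so $s(x)\to0$ as
$x\to\infty$, and $s'(x)\to0$ by Eq.~(\ref{eqlip}). Differentiating
Eq.~(\ref{eqs}) twice gives
\begin{equation}
s''-\beta^2s=-\beta e^{-x}/s\quad(x\ge0),\qquad s'(0)=0 .
\label{eqode}
\end{equation}
Multiply by $s'$, integrate over $x\ge0$, and integrate the right-hand side by
parts. The result is $\phi=2\ln s(0)-\beta s(0)^2$. In the variables
\[
\eta=-\frac{s'}{s}-\frac12,\qquad z=\frac{\beta e^{-x}}{s^2}>0,\qquad
\delta=\beta^2-\frac14,
\]
Eq.~(\ref{eqode}) becomes the autonomous system
\begin{equation}
\eta'=\eta^2+\eta+z-\delta,\qquad z'=2z\eta,\qquad \eta(0)=-\tfrac12 .
\label{eqplane}
\end{equation}
Equation~(\ref{eqlip}) says that $|\eta+\frac12|\le\beta$. With $z_0=z(0)$, the
free energy is given by
\begin{equation}
\phi+\ln\beta=\ln(\beta^2/z_0)-\beta^2/z_0 .
\label{eqphi}
\end{equation}

We claim that $\eta<0$ and $\eta'>0$ for all $x\ge0$. Note that
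$\eta''=(2\eta+1)\eta'+2z\eta$. The quantities $\eta$ and $\eta'$ never vanish
together, since that would be an equilibrium. If both were nonnegative at some
point, both would increase from then on, and $\eta$ would be unbounded. If both
were nonpositive at some point, both would be negative from then on. In that
case $\eta$ and $z$ would decrease to an equilibrium with $z=0$ and
$\eta<\beta-\frac12$, that is, with $\eta=-\beta-\frac12$. This would give
$s'/s\to\beta$, contrary to $s\to0$. Since $\eta(0)<0$, the claim follows.

The orbit is thus monotone and tends to an equilibrium with
$-\frac12<\eta\le0$ and $z\ge0$. There is only one such equilibrium:
\begin{equation}
(\eta,z)\to(\beta-\tfrac12,\,0)\quad\hbox{if }\beta\le\tfrac12,\qquad
(\eta,z)\to(0,\,\delta)\quad\hbox{if }\beta\ge\tfrac12 .
\label{eqlimit}
\end{equation}
This identifies an order parameter. Differentiating Eq.~(\ref{eqs}) once gives
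$-s'/\beta s=1-2K(x,(x,\infty))$. The probability that a link from a remote
city leads further out therefore has the limit
\begin{equation}
\lim_{x\to\infty}K\big(x,(x,\infty)\big)
=\max\Big\{0,\frac{2\beta-1}{4\beta}\Big\}.
\label{eqorder}
\end{equation}

The inequality $\eta'(0)>0$ means that $\beta^2/z_0<1$. Equation~(\ref{eqphi})
can then be inverted analytically, so $\phi$ is analytic at a given $\beta$ if
and only if $z_0$ is. For $\beta>\frac12$ the equilibrium $(0,\delta)$ is a
hyperbolic saddle, since its Jacobian has determinant $-2\delta$. Its local
stable manifold depends analytically on $\delta$. Our orbit is the branch
$z>\delta$ of this manifold, followed backwards until it first meets
$\eta=-\frac12$, which it does transversally. Hence $z_0$ is analytic for
$\beta>\frac12$. The range $\beta<\frac12$ is covered by (ii).

\medskip
It remains to show that $z_0$ is singular at $\delta=0$. This does not follow
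from Eq.~(\ref{eqorder}), which concerns a vanishing fraction of the cities. We
show that if $z_0$ were analytic, a certain divergent series would converge.
The underlying relation between the separatrices of two merging equilibria and
the divergence of the limiting center manifold is known from the work of
Glutsyuk and of Rousseau \cite{glu,rou}. We give a direct proof of what is
needed.

Along the orbit $z>\max(\delta,0)$, so $v=\eta/(\delta-z)$ is positive. The
inequality $\eta'>0$ reads $(1+\eta)v<1$, and hence $v<2$. From
Eq.~(\ref{eqplane}) we find $v'=v-1+(\delta+z)v^2$. As $v$ is bounded,
\begin{equation}
v(x)-1=-\int_x^\infty dx'\,e^{x-x'}\big(\delta+z(x')\big)v(x')^2 .
\label{eqv}
\end{equation}
Parametrize the orbit by the variable $\xi>0$ defined through
\[
z=\zeta_\delta(\xi)=\frac{\delta}{1-e^{-2\delta\xi}},\qquad
\zeta_0(\xi)=\frac1{2\xi}.
\]
Since $d\zeta_\delta/d\xi=2\zeta_\delta(\delta-\zeta_\delta)$, we have
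$d\xi/dx=v$. The function $u=v-1$ then obeys
\begin{equation}
\frac{du}{d\xi}=u-G(u,\xi),\qquad
G(u,\xi)=\frac{u^2}{1+u}-\big(\delta+\zeta_\delta(\xi)\big)(1+u).
\label{equ}
\end{equation}

We now allow $\xi$ and $\delta$ to be complex. The poles of $\zeta_\delta$ form
the set $\Lambda_\delta=(i\pi/\delta)\Z$, with $\Lambda_0=\{0\}$. The
elementary bound $|1-e^{-w}|\ge c\min\{1,{\rm dist}(w,2\pi i\Z)\}$ allows us to
fix $L$ such that, for all small $|\delta|$,
\begin{equation}
|\delta+\zeta_\delta(\xi)|\le1/100\quad\hbox{whenever}\quad
{\rm dist}(\xi,\Lambda_\delta)>L .
\label{eqsmall}
\end{equation}
Let $\omega$ be $1$ or $e^{\pm i\pi/4}$, and suppose that the ray
$\xi+\omega[0,\infty)$ stays at distance more than $L$ from $\Lambda_\delta$.
Then Eq.~(\ref{equ}) has exactly one solution on this ray with $|u|\le1/8$.
Indeed, such solutions are the fixed points of the map which sends $u$ to
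\[
\xi'\mapsto\omega\int_0^\infty dt\,e^{-\omega t}\,
G\big(u(\xi'+\omega t),\xi'+\omega t\big).
\]
For $|u|\le1/8$ we have $|G|<0.03$ and $|\partial_uG|<0.36$, while
$\int_0^\infty|e^{-\omega t}|dt\le\sqrt2$. So this map preserves the bound
$|u|\le1/8$ and is a contraction.

Let $u_\pm(\xi,\delta)$ be the value at $\xi$ of the solution for
$\omega=e^{\pm i\pi/4}$. As a uniform limit of iterates, it is holomorphic in
$\xi$ and in $\delta$ on open sets where the ray condition holds. By uniqueness
along the ray, it solves Eq.~(\ref{equ}) as a function of $\xi$.

Suppose that $z_0$ is analytic at $\delta=0$. For small real $\delta$ we have
$\max(\delta,0)<\zeta_\delta(3L)<\beta^2<z_0$, so the orbit crosses the level
$z=\zeta_\delta(3L)$, and does so transversally. The value $h(\delta)$ of $u$ at
the crossing is then analytic at $\delta=0$, and extends to a complex disc.
Beyond the crossing, Eqs.~(\ref{eqv}) and (\ref{eqsmall}) give $|u|\le0.04$.
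For real $\delta$ the poles are on the imaginary axis, so $u_\pm$ are both
defined on the half-plane ${\rm Re}\,\xi>L$. Uniqueness on the ray
$[3L,\infty)$ now gives
\begin{equation}
u_+(3L,\delta)=h(\delta)=u_-(3L,\delta)
\label{eqmatch}
\end{equation}
for small real $\delta$.

We continue this identity to the imaginary axis from both sides. If
$-\pi/8<\arg\delta<5\pi/8$, each nonzero pole has modulus at least
$\pi/|\delta|$ and makes an angle of more than $\pi/8$ with the direction
$e^{-i\pi/4}$. The ray condition therefore holds at $\xi=3L$ for small
$|\delta|$, and $u_-(3L,\delta)$ is holomorphic in this sector, which contains
the positive axis. In the same way $u_+(3L,\delta)$ is holomorphic for
$3\pi/8<\arg\delta<9\pi/8$, a sector which contains the negative axis. By the
identity theorem, Eq.~(\ref{eqmatch}) holds at $\delta=i\kappa$ for all small
$\kappa>0$.

For $\delta=i\kappa$ the poles $(\pi/\kappa)\Z$ are real. Let $\Omega$ be the
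set of points at distance more than $2L$ from them. If $\xi\in\Omega$ and
${\rm Im}\,\xi\ge0$, the vector from any pole to $\xi$ makes an angle of at most
$3\pi/4$ with $e^{i\pi/4}$. The ray from $\xi$ in that direction thus stays at
distance more than $\sqrt2L$ from the poles. Hence $u_+$ is holomorphic in a
neighborhood of $\Omega\cap\{{\rm Im}\,\xi\ge0\}$, and likewise $u_-$ in a
neighborhood of $\Omega\cap\{{\rm Im}\,\xi\le0\}$. They solve the same
differential equation and agree at $3L$, so they agree on the interval
$(2L,\pi/\kappa-2L)$. Both have period $\pi/\kappa$, so they agree on all of
$\Omega\cap\R$. Together they form one holomorphic solution on $\Omega$,
bounded by $1/8$.

Let $\kappa\to0$. Montel's theorem gives a holomorphic solution of
Eq.~(\ref{equ}) with $\delta=0$, bounded by $1/8$ on the whole region
$|\xi|>2L$. As a function of $z=1/(2\xi)$ it has a removable singularity at
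$z=0$, and $v=1+u$ satisfies
\begin{equation}
v=1-z\frac{d}{dz}\big(zv^2\big).
\end{equation}
Writing $v=\sum_nc_n(-z)^n$, we find
\begin{equation}
c_0=1,\qquad c_{n+1}=(n+1)\sum_{k=0}^nc_kc_{n-k}.
\end{equation}
These are the numbers $1,1,4,27,248,\dots$ of connected chord diagrams
\cite{stein}. They satisfy $c_n\ge n!$, so the series diverges for every
$z\ne0$. This contradiction proves (iii).

\medskip
For (iv) it is convenient to allow any finite measure $\lambda$ in place of $p$
in Eq.~(\ref{eqs}). Replacing $p$ by $cp$ multiplies $s$ by $\sqrt c$, leaves
$K$ unchanged, and gives $\phi_{cp}=c\phi_p+c\ln c$. The transition points are
unaffected. We fix a unit vector $\hat n$ and first determine the effect of a
single remote ball.

{\em Let $\lambda$ be a nonzero finite measure with compact support $X$, and let
$b>0$. Let $\lambda_R$ be the sum of $\lambda$ and the Lebesgue measure on the
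ball with center $R\hat n$ and volume $m=e^{-2bR}$. There is $T<\infty$ such
that, for all large $R$, the Taylor series of $\phi_{\lambda_R}$ at $b$ has
radius of convergence at most $T/R$.}

To prove this put $\beta=b+t/R$, with $t$ in a bounded subset of the complex
plane. Let $s_\beta$ be the solution for $\lambda$. The proof of (ii) shows that
$s_\beta$ is holomorphic in $\beta$ near $b$, with values in the bounded
functions on $X$, and that $I+K$ is invertible on that space. Write the points
of the ball as $R\hat n+\rho y$, where $|y|<1$ and the radius $\rho$ tends to
zero as $R\to\infty$. Let $\langle\cdot\rangle$ denote the average over $y$.

We seek a solution for $\lambda_R$ equal to $s_\beta+mf$ on $X$ and to
$e^{-\beta R}\chi(y)$ on the ball. Set
$J(x,y)=\exp[\beta(R-|R\hat n+\rho y-x|)]$. Since $me^{2\beta R}=e^{2t}$,
Eq.~(\ref{eqs}) becomes
\begin{eqnarray}
f(x)+\int\frac{e^{-\beta|x-x'|}f(x')\,\lambda(dx')}
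{s_\beta(x')\,[s_\beta(x')+mf(x')]}
&=&\Big\langle\frac{J(x,\cdot)}{\chi}\Big\rangle,\nonumber\\
\chi(y)-\int\frac{J(x,y)\,\lambda(dx)}{s_\beta(x)+mf(x)}
&=&e^{2t}\Big\langle\frac{e^{-\beta\rho|y-\cdot|}}{\chi}\Big\rangle .
\label{eqball}
\end{eqnarray}
As $R\to\infty$ we have $J\to e^{b\,\hat n\cdot x}$. The equations converge,
uniformly on sets where $t$, $f$, $\chi$ and $1/\chi$ are bounded, to
\begin{equation}
s_b\,(I+K)(f/s_b)=e^{b\,\hat n\cdot x}\langle1/\chi\rangle,\qquad
\chi-A=e^{2t}\langle1/\chi\rangle,\qquad
A=\int\frac{e^{b\,\hat n\cdot x}}{s_b(x)}\,\lambda(dx)>0,
\label{eqballlim}
\end{equation}
where $K$ is the kernel for $\lambda$ at $b$. In the limit, therefore, $\chi$ is
a constant with $\chi^2-A\chi=e^{2t}$. The linearization of
Eq.~(\ref{eqballlim}) is block triangular. It is invertible unless
$1+e^{2t}/\chi^2=0$, that is, unless $A^2+4e^{2t}=0$.

Fix a loop $\Gamma$ based at $t=0$ which avoids the zeros of $A^2+4e^{2t}$ and
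encircles exactly one of them, once. The zeros are simple, so along $\Gamma$ the
positive root $\chi$ is continued into the negative root. The inverse of the
linearization is bounded along this compact path. By Cauchy's estimates the
derivatives of Eq.~(\ref{eqball}) also converge. For large $R$, Newton's
iteration with the limiting linearization is thus a contraction in a ball of
fixed radius about the limiting solution, for $t$ near any point of $\Gamma$.
Its fixed points give a solution of Eq.~(\ref{eqball}) which continues
holomorphically along $\Gamma$ and converges uniformly to the limiting one.

At the start of the loop, for real $t$ near $0$, this solution makes
$s_\beta+mf$ and $\chi$ real and positive, so it is the physical solution. Hence
\begin{equation}
\frac{\phi_{\lambda_R}(\beta)-\phi_\lambda(\beta)}m+2\beta R
=\frac2m\int\ln\Big(1+\frac{mf}{s_\beta}\Big)d\lambda+2\langle\ln\chi\rangle .
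\end{equation}
Along $\Gamma$ the right-hand side converges to
$2\int(f/s_b)\,d\lambda+2\ln\chi=A/\chi+2\ln\chi$. Here we used
Eq.~(\ref{eqballlim}) and the invariance of $\lambda$ under $K$. At the end of
the loop $\chi<0$, so the imaginary part is an odd multiple of $2\pi$. The
function $\phi_\lambda$ is holomorphic in a fixed disc about $b$. For large
$R$, then, the continuation of $\phi_{\lambda_R}$ around $b+\Gamma/R$ does not
return to its initial real value. Its Taylor series cannot converge in an open
disc containing this loop, which proves the assertion with
$T=\max_\Gamma|t|$.

\medskip
We can now construct the domain. If $S$ is empty a single ball will do, by
(ii). Otherwise choose $b_1,b_2,\dots\in S$ so that each element of a countable
dense subset of $S$ occurs infinitely often, and set $b_0=R_0=0$. Let $B_k$ be
the open ball with center $R_k\hat n$ and volume $m_k=e^{-2b_kR_k}$. We take
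${\cal D}=\bigcup_{k\ge0}B_k$, and write $\phi_k$ for the free energy of the
Lebesgue measure on $B_0\cup\dots\cup B_k$.

The distances $R_k$ and integers $n_k\ge k$ are chosen inductively. We require
that the balls be disjoint, that
\begin{equation}
R_k\ge\max\{k,(k+3)R_{k-1}\},\qquad m_kR_k\le2^{-k},
\label{eqgrowth}
\end{equation}
and that
\begin{equation}
|\phi_k^{(n_i)}(b_i)|>i^{\,n_i}\,n_i!\qquad(1\le i\le k).
\label{eqlarge}
\end{equation}
Every sufficiently large $R_k$ is suitable. The inequalities with $i<k$ persist
because $m_kR_k\to0$ as $R_k\to\infty$ and derivatives are continuous in $W_1$.
A suitable $n_k$ exists as soon as the radius of convergence at $b_k$ is less
than $1/k$.

By Eq.~(\ref{eqgrowth}), ${\cal D}$ has finite volume and a finite first moment,
and the normalized measures converge in $W_1$. Thus Eq.~(\ref{eqlarge}) holds,
with $\ge$, for the free energy of ${\cal D}$ and all $i$. Its Taylor series
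has zero radius of convergence on a dense subset of $S$, and so every point of
$S$ is a transition point. When $S=\{a/2\}$ we have $m_k=e^{-aR_k}$, and all
exponential moments of order less than $a$ are finite. This proves the
sharpness claimed in (ii).

\medskip
Finally we show that there are no other transition points, by checking (a) and
(b) for the Lebesgue measure on ${\cal D}$. Fix $\beta\notin S$ and let
$\gamma=\min\{\beta,{\rm dist}(\beta,S)\}>0$. Call the index $k$ {\em free} if
$b_k<\beta$ and {\em bound} if $b_k>\beta$. The index $0$ is free. Let $j(k)$ be
the largest free index not exceeding $k$. We shall see that links from $B_k$
lead to $B_{j(k)}$ with a probability bounded away from zero, and we shall
bound the probabilities of all other links.

In what follows, $\lesssim$ and $\asymp$ involve constants independent of the
indices. Put
\[
s_k=s(R_k\hat n),\qquad \nu_k=\nu(B_k),\qquad
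K_{kl}=e^{-\beta|R_k-R_l|}\nu_l/s_k .
\]
The balls have bounded radii. Hence Eq.~(\ref{eqlip}) gives
$\nu_k\asymp m_k/s_k$, and
\begin{equation}
K(x,dy)\asymp K_{kl}\,dy/m_l\qquad(x\in B_k,\ y\in B_l).
\label{eqcomp}
\end{equation}
In particular $\sum_lK_{kl}\asymp1$. From Eqs.~(\ref{eqlip}) and (\ref{eqsqrt})
we also have
\begin{equation}
s_k\gtrsim e^{-\beta R_k},\qquad \nu_k\lesssim e^{-b_kR_k}\le1,\qquad
s_k\gtrsim e^{-b_kR_k}.
\label{eqapriori}
\end{equation}

For $l>k$, Eqs.~(\ref{eqgrowth}) and (\ref{eqapriori}) give
\begin{equation}
K_{kl}\lesssim e^{-\beta R_l+2\beta R_k}\le e^{-\beta R_l/2}.
\label{eqout}
\end{equation}
If $k$ is free and $l<k$, they give
$K_{kl}\lesssim e^{-\gamma R_k+\beta R_{k-1}}\lesssim e^{-\gamma R_k/2}$. Thus
$\sum_{l\ne k}K_{kl}$ is small for large free $k$. As every $K_{kk}$ is
positive, we conclude that $K_{kk}\gtrsim1$ for all free $k$. Since
$K_{kk}\asymp\nu_k^2/m_k$, this means that $\nu_k\asymp e^{-b_kR_k}$ for free
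$k$.

Now set $\alpha_l=e^{\beta R_l}\nu_l$. We have
\[
\alpha_l\lesssim e^{\beta R_l}\ \ \hbox{for all }l,\qquad
\alpha_l\gtrsim e^{\gamma R_l}\ \ \hbox{for free }l,\qquad
\alpha_l\lesssim m_le^{2\beta R_l}\le e^{-2\gamma R_l}\ \ \hbox{for bound }l .
\]
Let $k$ be arbitrary and write $j=j(k)$. For $l\le k$ we have
$K_{kl}=K_{kj}\,\alpha_l/\alpha_j$. The ratio is
$\lesssim e^{-\gamma R_j/2}$ when $l<j$. It is $\lesssim e^{-2\gamma R_l}$ when
$j<l\le k$, because such $l$ are bound. These ratios have a bounded sum, so
Eq.~(\ref{eqout}) gives $1\lesssim K_{kj}+\sum_{l>k}e^{-\beta R_l/2}$. The last
sum tends to zero as $k\to\infty$. Altogether, for all $k$,
\begin{equation}
K_{k\,j(k)}\asymp1,\qquad
K_{kl}\lesssim\exp\Big(-\frac\gamma2\max\{R_l,R_{j(k)}\}\Big)
\quad\big(l\ne j(k)\big).
\label{eqK}
\end{equation}

Since $j(j(k))=j(k)$, Eqs.~(\ref{eqcomp}) and (\ref{eqK}) show that, for
$x\in B_k$, both $K(x,\cdot)$ and $K^2(x,\cdot)$ exceed a fixed multiple of the
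uniform distribution on $B_{j(k)}$. This is (b). For (a), take
$g=R_k-R_{j(k)}$ on $B_k$, which is integrable. For $x\in B_k$ and $y\in B_l$,
the quantity $\Delta(x,y)$ is bounded if $l=j(k)$, and otherwise
$|\Delta|\le3\max\{R_l,R_{j(k)}\}+O(1)$. With $\kappa=\gamma/12$ and $j=j(k)$ we
obtain
\[
\int K(x,dy)\,e^{\kappa|\Delta|}\lesssim
1+je^{-\gamma R_j/4}+\sum_le^{-\gamma R_l/4}\lesssim1 .
\]
Thus $\phi$ is analytic at $\beta$, and the proof of (iv) is complete.

\medskip
We have shown that the free energy formula of \cite{dlm} for the Euclidean TSP
holds almost surely exactly when the cities have a finite mean. In this whole
class there is no transition of finite order, but the analyticity found on
bounded domains can fail on any closed set of temperatures. The transitions come
from the way remote cities are served. They occur in every dimension, and so
differ from the directed polymer transition which prompted the question in
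\cite{dlm}. Our results do not address the regime in which $\beta$ grows with
$N$. For the Manhattan distance and the density $2^{-d}e^{-\|x\|_1}$,
Eq.~(\ref{eqs}) factorizes over the coordinates, so (iii) gives a single
transition at $\beta=1/2$ in every dimension. For the Euclidean distance and a
density proportional to $e^{-|x|}$ in $d\ge2$ we expect the same, but we have
proved only that there is no transition for $\beta<1/2$.

\end{document}
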